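# A short consistency proof for the quasi-Monte Carlo Metropolis algorithm on finite state spaces

Claude

*Autonomous unpublished manuscript*

**Owen and Tribble proved that a homogeneous Metropolis–Hastings sampler with finitely many states and Jordan measurable proposals, if consistent from every start for independent uniform inputs, is also consistent for completely uniformly distributed inputs. It is consistent in probability for weakly completely uniformly distributed inputs. We derive both conclusions from one elementary inequality. The proof starts from the definitions and needs no theorem relating overlapping to nonoverlapping blocks of inputs. Chentsov's theorem of that kind, on which the original proof rests, becomes a corollary.**

completely uniformly distributed | discrepancy | finite automata | Markov chain Monte Carlo | normal sequences

A Markov chain Monte Carlo (MCMC) sampler turns a stream of numbers $u_1,u_2,\ldots\in[0,1]$ into a stream of states. Its quasi-Monte Carlo (QMC) version takes those numbers from a completely uniformly distributed (CUD) sequence. The main result of Owen and Tribble (theorem 3 of ref. 1) justifies this substitution on finite state spaces.

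A proof has to overcome two obstacles. The first is memory: the present state can depend on all earlier inputs. The second is alignment: a sampler that reads $d$ numbers per step begins its steps only at every $d$th position, whereas the CUD property describes averages over all positions. The original proof treats memory by an argument with long blocks and leaves alignment to a separate theorem. Here one block argument handles both. We bound the error by an average of a nonnegative function whose integral is arbitrarily small. Adding the unaligned positions to that average costs a factor of $d$, which does not grow with the block length and so does no harm.

The presentation is as follows. *Background* fixes notation and definitions. *Consistency* contains the theorem and its proof. *Illustration* recovers the alignment theorem from a chain with two states. *Conclusions* compares the proof with its predecessors. The rest of this section credits earlier work.

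Chentsov (2) proved consistency for chains sampled by inversion, and ref. 1 extends his argument to Metropolis–Hastings. The idea of controlling a long block from all starting states at once is taken from those papers. The proof in ref. 1 counts the visits of $dm$-tuples, spaced $d$ apart, to an exceptional set. For CUD inputs that count rests on Chentsov's alignment theorem, quoted there as lemma 1. Weakly CUD inputs call for a similar conversion between spacings, which ref. 1 does not spell out. Tribble and Owen (3) later proved a conversion theorem for random inputs and carried the consistency argument over to triangular arrays. Continuous state spaces are treated in ref. 4 under coupling or contraction assumptions. A recent survey is ref. 5.

There is a parallel theory for finite automata that read normal sequences, going back to Schnorr and Stimm (6). The shortest related proof we know is Carton's (lemma 6 and corollary 7 of ref. 7). It cuts the run into disjoint blocks and takes the worst starting state in each. It also uses an exceptional set and cites an alignment theorem (8). For normal numbers, alignment was settled by Niven and Zuckerman (9), and Cassels (10) gave a shorter proof.

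Our other two devices also have precedents. Averaging over the positions of the cuts is standard for subadditive quantities, and Shen (11) applies it to finite-state dimension. The harmlessness of a constant factor is the idea behind the normality criterion of Piatetski-Shapiro (12), and aligned frequencies are bounded by unaligned ones in ref. 13. The contribution here is to apply these devices directly to the sampler's error, which makes the alignment theorem unnecessary.

## Background

**QMC.** The star discrepancy of $z_1,\ldots,z_N\in[0,1]^s$ is

$$D_N^*=\sup_{a\in[0,1]^s}\left|\frac1N\sum_{k=1}^N 1_{z_k\in[0,a]}-\mathrm{Vol}([0,a])\right|.$$

We need only its most basic property. If $g$ is Riemann integrable on $[0,1]^s$ and $D_N^*\to0$, then

$$\frac1N\sum_{k=1}^N g(z_k)\to\int g. \qquad [1]$$

If $D_N^*\to0$ in probability, then Eq. **1** holds in probability. To see both statements, enclose $g$ between two step functions whose integrals are within $\eta$ of $\int g$, each a finite linear combination of indicators of boxes $[0,a]$. The two sides of Eq. **1** then differ by at most $\eta+CD_N^*$, where $C$ depends only on $g$ and $\eta$.

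The next two definitions are those of ref. 1. The tuples overlap in the first and are disjoint in the second.

*Definition 1 (CUD):* A sequence $u_1,u_2,\ldots\in[0,1]$ is CUD if, for each $s\ge1$, the tuples $z_k=(u_k,\ldots,u_{k+s-1})$, $k\ge1$, have $D_N^*\to0$.

*Definition 2 (Weakly CUD):* A random sequence $u_1,u_2,\ldots\in[0,1]$ is weakly CUD if, for each $s\ge1$, the tuples $z_k=(u_{sk+1},\ldots,u_{sk+s})$, $k\ge1$, have $D_N^*\to0$ in probability.

**MCMC.** Let $p$ be a distribution on a finite set $\Omega$. A homogeneous sampler that reads $d$ numbers per step is given by an update $\phi:\Omega\times[0,1]^d\to\Omega$. From a starting state $x_0$ it produces states and estimates

$$x_{i+1}=\phi\bigl(x_i,(u_{di+1},\ldots,u_{di+d})\bigr),\qquad \hat p_n(\omega)=\frac1n\sum_{i=1}^n1_{x_i=\omega}. \qquad [2]$$

*Definition 3 (Regular update):* The update $\phi$ is regular if, for all $x,y\in\Omega$, the set $\{v:\phi(x,v)=y\}$ is Jordan measurable, meaning that its indicator is Riemann integrable.

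In Metropolis–Hastings, the first $d-1$ coordinates $v'$ of $v$ give a proposal $y=\Psi(x,v')$. The sampler moves to $y$ if the last coordinate is at most the acceptance probability $A(x\to y)$, and otherwise it stays at $x$. Ref. 1 calls the proposal regular when all the sets $S_{x\to y}=\{v':\Psi(x,v')=y\}$ are Jordan measurable. The update is then regular, because $\phi(x,\cdot)$ is constant on each of the sets $S_{x\to y}\times[0,A(x\to y)]$ and $S_{x\to y}\times(A(x\to y),1]$, and these partition the cube. Nothing else about Metropolis–Hastings is needed.

## Consistency

For Metropolis–Hastings updates, the following statement is theorem 3 of ref. 1.

**Theorem 1.** *Let $\Omega$ be finite and let $\phi$ be a regular update, such as a Metropolis–Hastings update with a homogeneous regular proposal. Suppose that, for independent $U[0,1]$ inputs,*

$$\lim_{n\to\infty}\Pr\bigl(|\hat p_n(\omega)-p(\omega)|>\varepsilon\bigr)=0\quad\text{for all }x_0,\omega\in\Omega\text{ and }\varepsilon>0. \qquad [3]$$

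*Then CUD inputs give $\hat p_n(\omega)\to p(\omega)$ for all $x_0,\omega\in\Omega$, and weakly CUD inputs give Eq.* **3**.

*Proof:* Fix $\omega$ and put $e_n=|\hat p_n(\omega)-p(\omega)|$. The error after $m$ steps is a function $e_m(x,w)\in[0,1]$ of the starting state $x$ and the inputs $w=(v_1,\ldots,v_m)\in[0,1]^{dm}$. Let

$$g_m(w)=\max_{x\in\Omega}e_m(x,w).$$

This function is Riemann integrable, because its value depends only on which of the finitely many Jordan measurable sets $\{w:\phi(x,v_t)=y\}$ contain $w$. By Eq. **3** and bounded convergence,

$$\int g_m\le\sum_{x\in\Omega}\int e_m(x,w)\,dw\to0\quad\text{as }m\to\infty. \qquad [4]$$

Now fix $m$, take $n\ge m$, and write $w_j=(u_{j+1},\ldots,u_{j+dm})$. Steps $i+1,\ldots,i+m$ are driven by $w_{di}$. Whatever the state $x_i$ may be, they therefore contribute at most $m\,g_m(w_{di})$ in absolute value to the sum $\sum_{t}(1_{x_t=\omega}-p(\omega))$.

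Choose $r\in\{1,\ldots,m\}$ and cut the first $n$ steps after steps $r,r+m,r+2m,\ldots$. This leaves blocks of $m$ steps, together with at most $2m$ steps at the two ends that contribute at most 1 each. Hence, for any inputs,

$$e_n\le\frac{2m}{n}+\frac mn\sum_{\substack{1\le i\le n\\ i\equiv r\ (\mathrm{mod}\ m)}}g_m(w_{di}). \qquad [5]$$

For CUD inputs, average Eq. **5** over $r$, and then use $g_m\ge0$ to add the unaligned tuples:

$$e_n\le\frac{2m}{n}+\frac1n\sum_{i=1}^n g_m(w_{di})\le\frac{2m}{n}+\frac1n\sum_{j=0}^{dn}g_m(w_j). \qquad [6]$$

The last sum runs over the first $dn+1$ tuples of *Definition 1* with $s=dm$. Thus Eq. **1** gives $\limsup_n e_n\le d\int g_m$ for every $m$, and Eq. **4** gives $e_n\to0$.

For weakly CUD inputs, take $r=m$ in Eq. **5** and put $N=\lfloor n/m\rfloor$:

$$e_n\le\frac{2m}{n}+\frac1N\sum_{k=1}^N g_m(w_{dmk}). \qquad [7]$$

This sum runs over the first $N$ tuples of *Definition 2* with $s=dm$, so the right side tends to $\int g_m$ in probability. Choosing $m$ with $\int g_m<\varepsilon$ gives $\Pr(e_n>\varepsilon)\to0$. □

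Ref. 3 defines weakly CUD sequences through overlapping tuples instead. The same proof covers that convention, because the right side of Eq. **6** then tends to $d\int g_m$ in probability.

## Illustration

Alignment is a real obstacle, and it cannot be settled one dimension at a time. In the periodic binary sequence $00110011\cdots$, the four overlapping pairs are equally frequent, but the disjoint pairs are only $00$ and $11$. Chentsov's theorem says that no such failure occurs when the inputs are uniform in every dimension. We did not use it above, and it is the case of *Theorem 1* in which the chain has no memory.

**Corollary 1 (2).** *Let $u_1,u_2,\ldots$ be CUD and let $1\le l\le d$. Then the tuples $z_i=(u_{di-l+1},\ldots,u_{di-l+d})$ have $D_n^*\to0$.*

*Proof:* Deleting the first $d-l$ terms leaves a CUD sequence, so we may take $l=d$. For $a\in[0,1]^d$, let $\Omega=\{0,1\}$, $\phi(x,v)=1_{v\in[0,a]}$, and $p(1)=\mathrm{Vol}([0,a])$. Here Eq. **3** is the weak law of large numbers. By *Theorem 1*, the fraction of $z_1,\ldots,z_n$ in $[0,a]$ tends to $\mathrm{Vol}([0,a])$.

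Every box $[0,a]$ lies between two such boxes with corners in the finite grid $\{0,1/M,\ldots,1\}^d$ and with volumes at most $d/M$ apart. Hence $\limsup_n D_n^*\le d/M$ for every $M$. □

## Conclusions

Both parts of the Owen–Tribble theorem follow from Eq. **5**, under the original hypotheses. The only tools are the triangle inequality, bounded convergence, and elementary properties of the Riemann integral.

The main saving over refs. 1 and 7 is the alignment theorem. Those arguments take it as an input, so a complete version of either must first establish the memoryless case and then run a block argument for chains with memory. Here the whole first stage is replaced by the second inequality in Eq. **6**, which adds nonnegative terms to a sum. Random inputs need no conversion either, because the choice of $r$ produces exactly the tuples in their definition.

Two smaller pieces of the proof in ref. 1 also disappear. Integrating the error itself removes the exceptional sets and the separate treatment of good and bad blocks. Cutting the run into disjoint blocks removes the summation identity with weighted boundary terms (equation 8 of ref. 1).

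Like the original, this proof gives no rate of convergence and makes no comparison with the accuracy of independent sampling.
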